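\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bal}{\boldsymbol{\alpha}}
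\newcommand{\one}{\mathbf{1}}
\newcommand{\oF}{\overline{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Psim}{\Psi_{\wedge,\mathrm{sim}}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\begin{document}
\title{How many big jobs overflow a $2\times2$ random switch?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two coupled M/G/1-queues are fed by a random switch, and we study the stationary probability that both workloads exceed high barriers. For sources with a common job size distribution we determine all switches for which the one-big-job formula of Behme and Strietzel holds whenever the integrated tail is subexponential. The criterion is a small-ball inequality for the splitting proportion. For a $\mathrm{Beta}(\beta,\gamma)$ proportion it reads $\beta+\gamma>1$. In the same class of job sizes, the number of big jobs needed is not bounded by the number of servers. If the switch has $n$ possible proportions, then $n$ big jobs give the exact asymptotics. Conversely, we construct one strong subexponential distribution under which $n-1$ jobs miss even the logarithmic asymptotics along a sequence of levels, for every such switch and every division of the buffer strictly between two neighbouring proportions. For some switches no finite number of jobs suffices. The proofs use the dual risk model.
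\end{abstract}

\section{Introduction}\label{S1}

A $2\times2$ switch routes two streams of jobs to two servers. In the random switching model of Behme and Strietzel \cite{BS} the streams are independent compound Poisson processes, and each job is cut into one part for each server, in a proportion drawn anew at its arrival. A buffer of size $u$ is divided into barriers $b_1u$ and $b_2u$. One asks for the stationary probabilities $\Upsilon_i(b_iu)$, $\Upsilon_\vee(u)$ and $\Upsilon_\wedge(u)$ that the barrier is exceeded at server $i$, at one server at least, or at both. By a duality from \cite{Badila}, these are ruin probabilities of a bivariate risk process.

For one server and heavy tails the answer is classical. Let jobs with distribution $F$ arrive at rate $\lambda$, and let $r>0$ be the speed of the server minus the mean input rate. If the integrated tail distribution $F_I$ is subexponential, then the probability of exceeding $u$ is asymptotic to
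$$\lambda\int_0^\infty \oF(u+rt)\diff t,$$
see \cite[Thm.~X.2.1]{AA}. This is the expected number of jobs that cause the exceedance on their own when all other input is replaced by its mean. No further regularity of $F$ is required.

For the switch, the corresponding one-job formula for $\Upsilon_\vee$ is obtained in \cite[Thm.~3.1]{BS} under subexponentiality assumptions. The one-job formula for joint exceedance,
\begin{equation}\label{eq-onejob}
\Upsilon_\wedge(u)\sim I(u),
\end{equation}
with $I$ as in \eqref{eq-I} below, is deduced in \cite[Prop.~3.3, Cor.~3.4]{BS} under the additional hypothesis
\begin{equation}\label{eq-BS}
\Upsilon_1(b_1u)+\Upsilon_2(b_2u)\nsim\Upsilon_\vee(u).
\end{equation}
This hypothesis says that $\Upsilon_\wedge$ is not of smaller order than $\Upsilon_\vee$. It fails in standard cases such as Weibull jobs with a Beta distributed proportion, and then \cite{BS} gives only an $o(\cdot)$-bound.

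In this paper we determine how far subexponentiality alone can replace \eqref{eq-BS}. Let both sources have the same job size distribution $F$, and let $V,V_1,V_2,\dots$ be i.i.d.\ copies of the proportion sent to the first server. We prove that \eqref{eq-onejob} holds for all $F$ with subexponential $F_I$ if and only if, for some constant $C$,
$$\PP\big(|w_1V_1+\dots+w_nV_n-b_1|\le\eps\big)\le C^n\,\PP\big(|V-b_1|\le\eps\big)$$
for all $n$, all probability vectors $w$ and all $\eps>0$. One of the two Beta switches simulated in \cite{BS} satisfies this condition and the other does not, although both have a smooth positive density at $b_1$.

Where one job is not enough, it is natural to expect that two are, since only two barriers have to be crossed. Our second result refutes this. If $V$ takes $n$ values and $b_1$ lies strictly between two neighbouring ones, then the number of big jobs needed in the worst case is exactly $n$. If the support of $V$ is countably infinite and $b_1$ lies in one of its gaps, no finite number is enough. A single job size distribution serves for all these lower bounds. It is strong subexponential and has moments of all orders. The lower bounds in both results hold along sequences of levels, and we do not claim them for all large $u$.

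Subexponential ruin theory in several dimensions has mostly dealt with ruin sets whose complement is convex, see \cite{SS} and, for later work, \cite{Haegele,KP}. This covers $\Upsilon_\vee$ but not $\Upsilon_\wedge$. Foss, Korshunov, Palmowski and Rolski \cite{FKPR} prove the one-job formula for simultaneous ruin with strong subexponential claims and a constant proportion, also for renewal arrivals and finite horizons. Under regular variation on subcones, Das and Fasen-Hartmann \cite{DF1,DF2} obtain exact finite-horizon asymptotics in which $i$ coordinates become large through at most $i$ jumps. Closest to our second result is the few-big-jumps principle of Gantert, Prochno and Tuchel \cite{GPT}. They consider sums of i.i.d.\ vectors in $\RR^d$ whose logarithmic orthant tails have a scaling limit of Weibull type, and show that at most $d$ summands determine the logarithmic asymptotics on orthants. Our example has no such scaling limit. It shows that, for joint ruin, subexponentiality by itself gives no bound in terms of the dimension, even if the size and the direction of a jump are independent. Arbitrarily many big jumps are known to occur when the summands are truncated \cite{KM}. Here the jump distribution is fixed and unbounded.

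Section \ref{S2} describes the model and defines the approximation by $k$ big jobs. Section \ref{S3} contains the criterion for one big job and Section \ref{S4} the results on many big jobs, in each case first for the risk model and then for the switch. Section \ref{S5} treats particular switches. All longer proofs are deferred to Section \ref{S6}.

\section{The model and its dual}\label{S2}

\subsection{The random switch}

Source $j\in\{1,2\}$ emits jobs at Poisson rate $\lambda_j>0$. Their sizes are positive, have finite mean, and are distributed as $X_j\sim F_j$. Server $i$ receives the fraction $A_{ij}$ of such a job, where $A_{1j}=1-A_{2j}\in[0,1]$ has law $\pi_j$. Arrival times, sizes and fractions are all independent. Server $i$ works at speed $c_i$, and we always assume the net-profit condition
\begin{equation}\label{eq-net}
r_i:=c_i-\lambda_1\EE[A_{i1}]\EE[X_1]-\lambda_2\EE[A_{i2}]\EE[X_2]>0,\qquad i=1,2.
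\end{equation}
Fix $b\in(0,1)$ and put $b_1=b$, $b_2=1-b$. If $(W_1,W_2)$ is the stationary workload, then
$$\Upsilon_\wedge(u):=\PP(W_1>b_1u,\ W_2>b_2u).$$
With $\lambda=\lambda_1+\lambda_2$ we define the pooled distributions
$$F:=\frac{\lambda_1F_1+\lambda_2F_2}{\lambda},\qquad \pi:=\frac{\lambda_1\pi_1+\lambda_2\pi_2}{\lambda}.$$
The closed support of $\pi$ is denoted by $K$, and its elements are the \emph{positions} of the switch. We exclude $K=\{0\}$ and $K=\{1\}$, where one server gets no work. We say that $b$ \emph{lies in a gap} if $\min K<b<\max K$ and $b\notin K$.

\subsection{The dual risk model and its approximation by $k$ claims}

For $a\in[0,1]$ write $\ba=(a^{(1)},a^{(2)})^\top=(a,1-a)^\top$, and likewise for other proportions. Let $\cN$ be a Poisson process of \emph{claims} $(t,x,a)\in(0,\infty)^2\times[0,1]$ with intensity $\diff t\,\nu(\diff x,\diff a)$, where $\nu=\lambda_1F_1\otimes\pi_1+\lambda_2F_2\otimes\pi_2$. If $F_1=F_2$, then $\nu=\lambda F\otimes\pi$. The dual risk process is
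$$\bR(\tau)=\sum_{(t,x,a)\in\cN,\ t\le\tau}x\,\ba-\tau\bc,\qquad\tau\ge0.$$
Its mean drift is $-\br=-(r_1,r_2)^\top$. The probabilities of joint and of simultaneous ruin are
$$\Psi_\wedge(u)=\PP\Big(\sup_\tau R_i(\tau)>b_iu,\ i=1,2\Big),\qquad \Psim(u)=\PP\big(\bR(\tau)>u\bb\text{ for some }\tau\big).$$
Inequalities between vectors are componentwise. By \cite[Lemma 2.1]{BS},
\begin{equation}\label{eq-dual}
\Upsilon_\wedge(u)=\Psi_\wedge(u),\qquad u>0.
\end{equation}

Let $u>0$ and $\bs\in(0,\infty)^2$. A finite set $D$ of claims is \emph{$(u,\bs)$-ruinous} if there are $\tau_1,\tau_2\ge0$ such that
\begin{equation}\label{eq-ruinous}
\sum_{(t,x,a)\in D,\ t\le\tau_i}x\,a^{(i)}-s_i\tau_i>b_iu,\qquad i=1,2.
\end{equation}
Let $\Psi^{(k)}(u;\bs)$ be the probability that $\cN$ contains such a set with at most $k$ elements, and put
$$\Psi^{(k)}(u):=\Psi^{(k)}(u;\br).$$
Thus $\Psi^{(k)}$ is the probability that at most $k$ claims ruin both components when the rest of the process is replaced by the mean drift. The relation $\Psi_\wedge\sim\Psi^{(k)}$ is the \emph{principle of $k$ big jobs}. For $u\le0$ we set $\Psi^{(k)}(u)=1$.

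The expected number of claims that are $(u,\br)$-ruinous on their own is
\begin{equation}\label{eq-I}
I(u):=\sum_{j=1}^2\lambda_j\,\EE\left[\int_0^\infty\oF_j\left(\max\left\{\frac{b_1u+r_1t}{A_{1j}},\frac{b_2u+r_2t}{A_{2j}}\right\}\right)\diff t\right].
\end{equation}
After the substitution $v=\lambda t$ this is the expression in \cite[Prop.~3.3]{BS}. The function $I$ is bounded and tends to $0$, and $\Psi^{(1)}=1-e^{-I}$. Hence \eqref{eq-onejob} is the principle of one big job.

\subsection{Further notation}

Let $\mu$ be the mean of $F$ and $F_I(x)=\mu^{-1}\int_0^x\oF(y)\diff y$. A positive nonincreasing function $U$ is \emph{long-tailed} if $U(x+s)\sim U(x)$ for every $s$. A distribution $G$ on $[0,\infty)$ is \emph{subexponential}, $G\in\cS$, if $\overline{G*G}\sim2\overline G$. In that case $\overline G$ is long-tailed. The distribution $F$ is \emph{strong subexponential}, $F\in\cS^*$, if
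$$\int_0^x\oF(y)\oF(x-y)\diff y\sim2\mu\oF(x).$$
This implies $F\in\cS$ and $F_I\in\cS$, see \cite{Klu}.

Throughout, $X\sim F$, $Z,Z_1,Z_2,\ldots\sim F_I$ and $V,V_1,V_2,\ldots\sim\pi$ are independent. We write $\Delta_n$ for the set of probability vectors in $\RR^n$, and $V_w=\sum_{l\le n}w_lV_l$ for $w\in\Delta_n$. Further, $b_*=\min\{b_1,b_2\}$, $r_*=\min\{r_1,r_2\}$, and $x/0=\infty$ for $x>0$.

Finally, $h:[0,\infty)\to[0,\infty)$ is an arbitrary fixed continuous function with $h(x)=o(x)$. Our counterexamples satisfy $\oF=O(e^{-h})$. The choice $h(x)=\sqrt x$, for instance, makes all moments finite.

\section{The case of one big job}\label{S3}

We say that $\pi$ satisfies the \emph{small-ball condition at $b$} if there is $C<\infty$ such that
\begin{equation}\label{SB}
\PP(|V_w-b|\le\eps)\le C^n\,\PP(|V-b|\le\eps)\qquad\text{for all }n\in\NN,\ w\in\Delta_n,\ \eps>0.\tag{SB}
\end{equation}
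A group of $n$ jobs with relative sizes $w$ sends the fraction $V_w$ of its work to the first server. It fills both buffers without waste if $V_w=b$. So \eqref{SB} limits how much better a group can aim at $b$ than a single job.

\subsection{Results in the risk context}

Our first main result is proved in Section \ref{S6c}, as are the other results of this section.

\begin{theorem}\label{T1}
Fix the arrival rates, the switch and $b$.
\begin{enumerate}[(i)]
\item If \eqref{SB} holds, $F_1=F_2=F$ and $F_I\in\cS$, then
\begin{equation}\label{eq-T1}
\Psi_\wedge(u)\sim\Psim(u)\sim I(u),\qquad u\to\infty.
\end{equation}
\item If \eqref{SB} fails, then there is $F\in\cS^*$ with $\oF=O(e^{-h})$ such that, for $F_1=F_2=F$ and all speeds satisfying \eqref{eq-net},
$$\limsup_{u\to\infty}\frac{\Psi_\wedge(u)}{I(u)}=\infty.$$
\end{enumerate}
\end{theorem}

Part (i) extends to different size distributions if both sources aim at $b$ comparably well.

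\begin{proposition}\label{P-two}
Assume \eqref{SB} and $\min K<b<\max K$. Assume also that for some $c_0>0$
$$\PP(|A_{1j}-b|\le\eps)\ge c_0\,\PP(|V-b|\le\eps),\qquad j=1,2,\quad\eps>0.$$
Then \eqref{eq-T1} holds for all $F_1,F_2$ whose pooled distribution satisfies $F_I\in\cS$.
\end{proposition}

Apart from \eqref{eq-BS}, the result \cite[Prop.~3.3]{BS} needs a positive normalizing constant $\theta$, which means $\pi((0,1))>0$, and subexponentiality of three distributions $F_I^1,F_I^2,F_{\mathrm{subexp}}$. For $F_1=F_2$ their tails are constant multiples of $H_1,H_2,H_\vee$, where
$$H_i(u)=\EE\big[(XV^{(i)}-u)_+\big],\qquad H_\vee(u)=\EE\Big[\max_{i=1,2}\,r_i^{-1}(XV^{(i)}-b_iu)_+\Big].$$
The next lemma shows that our counterexamples satisfy these subexponentiality assumptions.

\begin{lemma}\label{L-hyp}
If $F_I\in\cS$, then $H_1$, $H_2$ and $H_\vee$ are constant multiples of subexponential tails.
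\end{lemma}

\subsection{Results in the switch context}

\begin{corollary}[Switches with a single big job]\label{C1}
For given arrival rates, switch and $b$, the following are equivalent.
\begin{enumerate}[(i)]
\item Condition \eqref{SB} holds.
\item $\Upsilon_\wedge\sim I$ whenever $F_1=F_2=F$, $F_I\in\cS$ and \eqref{eq-net} holds.
\item $\Upsilon_\wedge=O(I)$ whenever $F_1=F_2=F\in\cS^*$, $\oF=O(e^{-h})$ and \eqref{eq-net} holds.
\end{enumerate}
\end{corollary}
\begin{proof}
Combine \eqref{eq-dual} and Theorem \ref{T1}.
\end{proof}

\begin{remark}\label{R-easy}
Condition \eqref{SB} holds if $\pi$ has an atom at $b$. It also holds if $K\subset[0,b]$ or $K\subset[b,1]$, because then $|V_w-b|\ge\min_l|V_l-b|$. It fails if $b$ lies in a gap, since for small $\eps$ the right-hand side vanishes while the left-hand side is positive for a suitable $w\in\Delta_2$.
\end{remark}

\section{The case of many big jobs}\label{S4}

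\subsection{Results in the risk context}

For a switch with finitely many positions, one big claim per position is always enough. The proofs for this section are given in Section \ref{S6d}.

\begin{theorem}\label{T2}
Assume $F_1=F_2=F$, $F_I\in\cS$ and $|K|=n<\infty$. Then $\Psi_\wedge(u)\sim\Psi^{(n)}(u)$ as $u\to\infty$.
\end{theorem}

Our second main result is the matching lower bound. The distribution in it depends only on $h$.

\begin{theorem}\label{T3}
There is $F\in\cS^*$ with $\oF=O(e^{-h})$ such that the following holds for $F_1=F_2=F$ and all rates and speeds satisfying \eqref{eq-net}.
\begin{enumerate}[(i)]
\item Let $K$ be finite or countably infinite, let $b$ lie in a gap, and let $k\in\NN$ with $k<|K|$. Then there are $\delta>0$ and a sequence $v_m\to\infty$ such that
\begin{equation}\label{eq-T3}
\Psi^{(k)}(u)\le\Psi_\wedge(u)^{1+\delta}\qquad\text{for all }u\in\bigcup_m\,[v_m,(1+\delta)v_m].
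\end{equation}
\item For every $k\in\NN$ and $b\in(0,1)$ there is a switch for which $\pi$ has a $C^\infty$ density and the same conclusion holds.
\end{enumerate}
\end{theorem}

The levels in \eqref{eq-T3} form a set of positive upper density. At these levels, given joint ruin, the probability that some $k$ claims are ruinous is at most $\Psi_\wedge(u)^\delta$.

\subsection{Results in the switch context}

For given arrival rates, switch and $b$, let $k^*$ be the least $k$ such that $\Upsilon_\wedge\sim\Psi^{(k)}$ whenever $F_1=F_2=F$, $F_I\in\cS$ and \eqref{eq-net} holds. Put $k^*=\infty$ if there is no such $k$.

\begin{corollary}[The worst-case number of big jobs]\label{C2}
If $K$ is finite, then
$$k^*=\begin{cases}|K|,&\text{if $b$ lies in a gap},\\ 1,&\text{otherwise}.\end{cases}$$
If $K$ is countably infinite and $b$ lies in a gap, then $k^*=\infty$.
\end{corollary}
\begin{proof}
Use \eqref{eq-dual}, Remark \ref{R-easy}, and Theorems \ref{T1}, \ref{T2} and \ref{T3}.
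\end{proof}

\begin{remark}
Subexponentiality says that merging several big jobs into one does not make their total work less likely. Merging may, however, change the way this work is divided between the servers. In the proof of Theorem \ref{T3}, certain job sizes and their sums are much more likely than the sizes just above them. These sizes are chosen so that they fill both buffers without waste only if they are all sent through different positions.
\end{remark}

\section{Examples}\label{S5}

\subsection{The Beta switch}

\begin{proposition}\label{P-beta}
Let $A_{1j}\sim\mathrm{Beta}(\beta_j,\gamma_j)$, $j=1,2$, and put $\beta=\min\{\beta_1,\beta_2\}$, $\gamma=\min\{\gamma_1,\gamma_2\}$. For every $b\in(0,1)$, condition \eqref{SB} holds if and only if $\beta+\gamma>1$. In this case \eqref{eq-T1} holds for all $F_1,F_2$ with $F_I\in\cS$.
\end{proposition}

The first Beta switch in \cite[Section 5.3]{BS} has parameters $(0.4,0.6)$ and $(0.7,0.3)$. Thus $\beta+\gamma=0.7$, and Theorem \ref{T1}(ii) applies to it. The second has parameters $(1.5,2.25)$ and $(3,9/7)$, so for it the one-job formula holds as soon as $F_I\in\cS$.

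\begin{example}\label{E-weibull}
Take a Beta switch with $\beta+\gamma>1$, let $f$ be the density of $\pi$, and let $\oF_1(x)=\oF_2(x)=e^{-x^\alpha}$ with $0<\alpha<1$. A claim $(t,x,a)$ is ruinous if and only if $a$ lies in a certain interval of length $(x-u-(r_1+r_2)t)_+/x$. If $x\le(1+\zeta)u$, this interval lies within distance $\zeta$ of $b$. Larger claims contribute $O(\EE[X;X>(1+\zeta)u])$ to $I(u)$, which is negligible. Integrating over $t$ and letting $\zeta\downarrow0$ gives
$$\Upsilon_\wedge(u)\sim\frac{\lambda f(b)}{2(r_1+r_2)u}\,\EE\big[(X-u)_+^2\big]\sim\frac{\lambda f(b)}{\alpha^2(r_1+r_2)}\,u^{1-2\alpha}e^{-u^\alpha}.$$
Here $\Upsilon_\vee(u)$ is at least of order $\oF(b'u)$ for every $b'\in(b,1)$, so \eqref{eq-BS} fails.
\end{example}

\subsection{Switches with a bounded density}

\begin{proposition}\label{P-bdd}
Let $\pi$ have a bounded density and let $\min K<b<\max K$. Then \eqref{SB} holds if and only if $\liminf_{\eps\downarrow0}\eps^{-1}\PP(|V-b|\le\eps)>0$.
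\end{proposition}

In particular, if this density is continuous, an isolated zero at $b$ already makes \eqref{eq-onejob} fail for some $F\in\cS^*$.

\subsection{Deterministic and other discrete switches}

Let $F_1=F_2$. If $K$ is a single point of $(0,1)$, the dual model is the degenerate model of \cite{APP,FKPR}. Theorem \ref{T1} then gives $\Psi_\wedge\sim\Psim$ whenever $F_I\in\cS$, an equivalence suggested in \cite[Example 5.1]{BS}. A deterministic switch with two different proportions has $k^*=2$ if $b$ lies strictly between them, and $k^*=1$ otherwise. The Bernoulli switch has $K=\{0,1\}$ and $k^*=2$.

A switch that can also halve a job has $K=\{0,\frac12,1\}$, and then $k^*=3$ for every $b\ne\frac12$. For $K=\{0\}\cup\{1/j:j\in\NN\}$ and $b=0.8$ we get $k^*=\infty$.

\section{Proofs}\label{S6}

\subsection{Comparing $\Psi_\wedge$ with $\Psi^{(k)}$}\label{S6a}

In this subsection $F_1$ and $F_2$ may differ. We use two standard facts about Poisson processes \cite[Thms.~4.4 and 20.4]{LP}. By the Mecke formula, the expected number of $j$-tuples of distinct points in a given set is its measure under the $j$-th power of the intensity. By the Harris--FKG inequality, increasing events are positively correlated.

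We have $\nu\le\lambda'F\otimes\pi$ with $\lambda'=\lambda^2/\min\{\lambda_1,\lambda_2\}$. Hence, for $\delta>0$ and Borel sets $B\subset(0,\infty)\times[0,1]$,
\begin{equation}\label{eq-kappa}
\EE\,\#\{(t,x,a)\in\cN:(x-\delta t,a)\in B\}\le\kappa_\delta\,\PP((Z,V)\in B),\qquad\kappa_\delta:=\max\{1,\lambda'\mu/\delta\}.
\end{equation}
For $L\ge0$ put
$$M_j^L(u):=\PP\Big(\sum_{l=1}^jZ_l\bV_l>u\bb,\ \ Z_1,\dots,Z_j>L\Big),\qquad M_j:=M_j^0.$$

\begin{lemma}\label{L-basic}
Let $k\in\NN$ and $u>0$.
\begin{enumerate}[(a)]
\item $\Psi^{(k)}(u;\vartheta\bs)\le\vartheta^{-k}\Psi^{(k)}(u;\bs)$ for $0<\vartheta\le1$.
\item For every $\eps\in(0,1)$ there is $s_\eps>0$, independent of $k$ and $u$, such that
$$\Psi_\wedge(u)\ge(1-\eps)(1+\eps)^{-k}\,\Psi^{(k)}(u+ks_\eps).$$
For $k=1$ the same bound holds for $\Psim(u)$.
\item $\Psi^{(k)}(u)\le C_kM_k(u)$, where $C_k$ does not depend on $u$.
\end{enumerate}
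\end{lemma}

\begin{proof}
(a) The map $t\mapsto\vartheta t$ turns $(u,\vartheta\bs)$-ruinous sets into $(u,\bs)$-ruinous sets and divides the intensity by $\vartheta$. Keeping each point independently with probability $\vartheta$ restores the intensity. A given set of at most $k$ points survives with probability at least $\vartheta^k$.

(b) Let $\bR^L$ be the risk process with every size $x$ replaced by $\min\{x,L\}$. Choose $L$ such that $\EE[\bR^L(1)]>-(1+\eps)\br$. By the strong law of large numbers there is $L'>0$ such that the increasing event
$$E=\{\bR^L(\tau)\ge-(1+\eps)\tau\br-L'\one\text{ for all }\tau\ge0\}$$
has probability at least $1-\eps$. On $E$, every $D\subset\cN$ with $|D|\le k$ satisfies
$$\bR(\tau)\ge\sum_{(t,x,a)\in D,\ t\le\tau}x\ba-(1+\eps)\tau\br-(L'+kL)\one,\qquad\tau\ge0.$$
With $s_\eps=(L+L')/b_*$, the Harris--FKG inequality gives
$$\Psi_\wedge(u)\ge(1-\eps)\,\Psi^{(k)}(u+ks_\eps;(1+\eps)\br).$$
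Now apply (a). For a single claim $(t,x,a)$ one can take $\tau_1=\tau_2=t$ in \eqref{eq-ruinous}, so the ruin is simultaneous.

(c) Put $\delta=r_*/k$. Since $a^{(i)}\le1$, a $(u,\br)$-ruinous set $D$ with $|D|\le k$ satisfies
\begin{equation}\label{eq-excess}
\sum_{(t,x,a)\in D}(x-\delta t)_+\,\ba>u\bb.
\end{equation}
Discard the claims with $x\le\delta t$. The Mecke formula and \eqref{eq-kappa} give $\Psi^{(k)}(u)\le\sum_{j=1}^k\kappa_\delta^jM_j(u)$, and $M_j\le M_k$ for $j\le k$.
\end{proof}

Taking $\eps=\frac12$ in (b) and writing $s_0:=s_{1/2}$, we obtain
\begin{equation}\label{eq-lower}
\Psi_\wedge(u)\ge3^{-n}\,\Psi^{(n)}(u+ns_0),\qquad n\in\NN,\ u>0.
\end{equation}

Now let $F_I\in\cS$ and set
$$\omega_L:=\sup_{x\in\RR}\frac{\PP(Z_1+Z_2>x,\ Z_1>L,\ Z_2>L)}{\PP(Z>x,\ Z>L)}.$$
The supremum may be restricted to $x\ge2L$, since the numerator is constant for $x\le2L$. For $x\ge2L$ the quotient is at most $\PP(Z_1+Z_2>x)/\PP(Z>x)-2F_I(L)$. Hence $\omega_L$ is bounded in $L\ge0$ and tends to $0$ as $L\to\infty$. Taking $x=0$ shows $\oF_I(L)\le\omega_L$. By induction,
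\begin{equation}\label{eq-merge}
\PP(Z_1+\dots+Z_j>x,\ Z_1,\dots,Z_j>L)\le\omega_L^{j-1}\,\PP(Z>x,\ Z>L),\qquad x\in\RR.
\end{equation}

The next proposition yields all our positive results. The decomposition in its second step adapts Zachary's proof \cite{Zachary} of the one-dimensional theorem.

\begin{proposition}\label{P-transfer}
Let $F_I\in\cS$ and $k\in\NN$. Suppose that $\Psi^{(k)}$ is strictly positive and that for some $C\ge1$
\begin{equation}\label{eq-H}
M_j^L(u)\le C^j\,\omega_L^{(j-k)_+}\,\Psi^{(k)}(u)\qquad\text{for all }j\ge1,\ L\ge0,\ u>0.
\end{equation}
Then $\Psi_\wedge\sim\Psi^{(k)}$. If $k=1$, then also $\Psim\sim\Psi^{(1)}$.
\end{proposition}

\begin{proof}
Write $U=\Psi^{(k)}$ and fix $\eps\in(0,1)$. Inequality \eqref{eq-H} remains true for $u\le0$, because $M_j^L\le\oF_I(L)^j$. It also holds for $j=0$, where $M_0^L$ is the indicator function of $(-\infty,0)$.

\emph{Step 1: $U$ is long-tailed.} Fix $s>0$ and put $t_0=s/(\eps r_*)$ and $\delta=r_*/k$. Let $D$ be $(u,\br)$-ruinous with $|D|\le k$. If $\tau_1,\tau_2\ge t_0$ in \eqref{eq-ruinous}, then $D$ is $(u+s,(1-\eps)\br)$-ruinous. Otherwise $D$ contains a claim with $t\le t_0$ and $x>b_*u/k$. By \eqref{eq-excess}, the Mecke formula and \eqref{eq-kappa}, a set of the second kind exists with probability at most
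$$\lambda't_0\sum_{j=1}^k\kappa_\delta^{j-1}\,\PP\Big(X>\frac{b_*u}k,\ X\bV_1+\sum_{l=2}^jZ_l\bV_l>u\bb\Big)\le\lambda't_0\sup_{y\ge b_*u/k}\frac{\oF(y)}{\oF_I(y)}\ \sum_{j=1}^k\kappa_\delta^{j-1}M_j(u).$$
For this inequality, condition on all variables except $X$. The event then has the form $\{X>y\}$ with $y\in[b_*u/k,\infty]$.

We have $\oF(y)\le\mu(\oF_I(y-1)-\oF_I(y))=o(\oF_I(y))$, so by \eqref{eq-H} the bound is $o(U(u))$. Lemma \ref{L-basic}(a) now gives
$$U(u)\le(1-\eps)^{-k}U(u+s)+o(U(u)).$$
As $\eps$ is arbitrary, $U$ is long-tailed. Lemma \ref{L-basic}(b) therefore yields $\liminf\Psi_\wedge/U\ge1$, and the same for $\Psim$ if $k=1$.

\emph{Step 2: decomposition of the path.} Put $\br'=(1-\eps)\br$, $\widetilde\bR(\tau)=\bR(\tau)+\tau\br'$, $\delta'=(1-\eps)r_*$ and $\kappa=\kappa_{\delta'}$. For $L>0$ let $\sigma_0=0$ and
$$\sigma_l=\inf\{\tau>\sigma_{l-1}:\ \widetilde R_i(\tau)-\widetilde R_i(\sigma_{l-1})>L\text{ for some }i\}.$$
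Both components of $\widetilde\bR$ have negative mean drift, so $p_L:=\PP(\sigma_1<\infty)\to0$ as $L\to\infty$. Take $L$ so large that $\vartheta_L:=\max\{p_L,\omega_L\}<1/(4\kappa C)$. Then the number $N$ of finite $\sigma_l$, $l\ge1$, is a.s.\ finite.

Since $\widetilde\bR$ decreases between claims, each finite $\sigma_l$, $l\ge1$, is the time of a claim $(\sigma_l,x_l,a_l)$. By construction,
\begin{equation}\label{eq-path}
\bR(\tau)\le\sum_{l\ge1:\ \sigma_l\le\tau}x_l\ba_l-\tau\br'+(N+1)L\one,\qquad\tau\ge0.
\end{equation}
For large $u$, joint ruin with $N\le k$ thus makes these claims $(u-(k+1)L/b_*,\br')$-ruinous. By Lemma \ref{L-basic}(a) and Step 1, this has probability at most $((1-\eps)^{-k}+o(1))U(u)$.

\emph{Step 3: the case $N>k$.} Put $z_l=x_l-\delta'(\sigma_l-\sigma_{l-1})$ and $s=3L/b_*$. If joint ruin occurs and $N=m>k$, then \eqref{eq-path} gives $\sum_{l\le m}(z_l)_+\ba_l>u\bb-(m+1)L\one$. Hence
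$$\sum_{l\le m:\ z_l>L}z_l\ba_l>(u-ms)\bb.$$
By the strong Markov property, the law of $(z_l,a_l)_{l\le m}$ on $\{N\ge m\}$ is $G^{\otimes m}$, where $G$ is a measure of mass $p_L$. By \eqref{eq-kappa}, $G\le\kappa F_I\otimes\pi$ on $(0,\infty)\times[0,1]$. We sum over the possible sets $\{l:z_l>L\}$ and use \eqref{eq-H} together with $m-j+(j-k)_+\ge m-k$. This gives
$$\PP(\text{joint ruin},\,N=m)\le\sum_{j=0}^m\binom mjp_L^{m-j}\kappa^jM_j^L(u-ms)\le(2\kappa C)^m\vartheta_L^{m-k}\,U(u-ms).$$
Choose $v_0$ such that $U(v-s)\le2U(v)$ for $v\ge v_0$. As $U\le1$ is nonincreasing, $U(u-ms)\le2^mU(u)/U(v_0)$ for all $u$ and $m$. Dominated convergence and Step 2 yield
$$\limsup_{u\to\infty}\frac{\Psi_\wedge(u)}{U(u)}\le(1-\eps)^{-k}+\sum_{m>k}(2\kappa C)^m\vartheta_L^{m-k}.$$
Let $L\to\infty$ and then $\eps\to0$. Since $\Psim\le\Psi_\wedge$, both assertions follow.
\end{proof}

\subsection{A family of strong subexponential distributions}\label{S6b}

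Counterexamples for subexponential classes are commonly built on widely separated scales, see e.g.\ \cite{Leslie}. The following version lets us prescribe the shape of the tail at each scale. Call a nonincreasing function $\psi:[0,\infty)\to(0,1]$ a \emph{profile} if for all $x,y\ge0$
\begin{equation}\label{eq-profile}
\psi(x)\le e^{-x},\qquad\psi(x+y)\ge e^{-4y}\psi(x),\qquad\int_0^x\psi(z)\psi(x-z)\diff z\le16\,\psi(x).
\end{equation}
Given profiles $\psi_m$ and numbers $\Lambda_m>0$, $m\in\NN$, we put
$$T_m=8^m,\qquad u_m=T_m\Lambda_m,\qquad\eta_m=16^{-m}\,e^{-6(\Lambda_1+\dots+\Lambda_{m-1})}\inf_{x\ge0}e^{x/T_m-h(x)}.$$
The infimum lies in $(0,1]$, so $0<\eta_mT_m\le2^{-m}$. Note that $\eta_m$ is known before $\Lambda_m$ and $\psi_m$ have to be chosen. Define
\begin{equation}\label{eq-F}
\oF(x)=c_F\sum_{m\ge1}\eta_m\psi_m(x/T_m),\qquad x\ge0,
\end{equation}
where $c_F$ is determined by $\oF(0)=1$.

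\begin{lemma}\label{L-F}
Formula \eqref{eq-F} defines a distribution $F\in\cS^*$ with $\oF\le c_Fe^{-h}$. For all $m$ and all $x\ge0$,
\begin{equation}\label{eq-Fupper}
\int_{T_mx}^\infty\oF(y)\diff y\le c_F\Big(e^{-8x}+\int_x^\infty\psi_m(y)\diff y+e^{-6\Lambda_m}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Put $\phi_m(x)=\eta_m\psi_m(x/T_m)$ and $\phi=\sum_m\phi_m$. Then $\phi$ is continuous, nonincreasing and integrable, and $\phi\le e^{-h}$. The three terms in \eqref{eq-Fupper} bound the contributions of $\phi_l$ for $l<m$, $l=m$ and $l>m$.

We have $\phi_m(x)\le e^{-x/T_m}$ and $\phi_{m+1}(x)\ge\phi_{m+1}(0)e^{-x/(2T_m)}$. So $\phi_m=o(\phi)$ for each $m$, and consequently
\begin{equation}\label{eq-null}
\sum_m\eps_m\phi_m(x)=o(\phi(x))\quad\text{as }x\to\infty,\qquad\text{for every sequence }\eps_m\to0.
\end{equation}
In particular $\phi$ is long-tailed, because $\phi(x)-\phi(x+y)\le\sum_m(4y/T_m)\phi_m(x)$.

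For $l<m$ and $0\le y\le x$, \eqref{eq-profile} gives
$$\phi_l(y)\phi_m(x-y)\le\eta_le^{-y/T_l+4y/T_m}\phi_m(x)\le\eta_le^{-y/(2T_l)}\phi_m(x).$$
Using the last inequality in \eqref{eq-profile} for the terms with $l=m$, we get for $x\ge2L$
$$\int_L^{x-L}\phi(y)\phi(x-y)\diff y\le16\sum_m\eta_mT_m\phi_m(x)+4\phi(x)\sum_l\eta_lT_le^{-L/(2T_l)}.$$
The first sum is $o(\phi(x))$ by \eqref{eq-null}, and the second sum tends to $0$ as $L\to\infty$. The integrals over $[0,L]$ and $[x-L,x]$ are each asymptotic to $\phi(x)\int_0^L\phi$. Hence $\int_0^x\phi(y)\phi(x-y)\diff y\sim2\phi(x)\int_0^\infty\phi$, which means $F\in\cS^*$.
\end{proof}

\subsection{Proofs for Section \ref{S3}}\label{S6c}

Put $\rho(a)=\min\{a/b_1,(1-a)/b_2\}\in[0,1]$. Then $x\ba>u\bb$ if and only if $x\rho(a)>u$, and
\begin{equation}\label{eq-rho}
|a-b|\le1-\rho(a)\le|a-b|/b_*.
\end{equation}
Integrating over $t$ first in \eqref{eq-I} gives $I(u)=\sum_j\lambda_j\EE[\min_ir_i^{-1}(X_jA_{ij}-b_iu)_+]$. Therefore
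\begin{equation}\label{eq-Irho}
\min_i\frac{b_i}{r_i}\ \sum_j\lambda_j\EE\big[(X_j\rho(A_{1j})-u)_+\big]\le I(u)\le\max_i\frac{b_i}{r_i}\ \sum_j\lambda_j\EE\big[(X_j\rho(A_{1j})-u)_+\big].
\end{equation}
For $F_1=F_2$ the sum equals $\lambda\EE[(X\rho(V)-u)_+]=\lambda\mu\,\EE[\rho(V)\oF_I(u/\rho(V))]$.

Let
$$\chi(\eps)=\PP(|V-b|\le\eps),\qquad\widehat\chi(\eps)=\EE\big[e^{-|V-b|/\eps}\big]=\int_0^\infty e^{-y}\chi(y\eps)\diff y.$$
Our counterexample will rest on the failure of the condition
\begin{equation}\label{SB'}
\exists\,C<\infty:\quad\PP(|V_w-b|\le\eps)\le C^n\,\widehat\chi(\eps)\qquad\text{for all }n\in\NN,\ w\in\Delta_n,\ \eps>0.\tag{SB$'$}
\end{equation}
This looks weaker than \eqref{SB} but turns out to be equivalent. The passage from $\widehat\chi$ to $\chi$ below is a Tauberian argument of the kind found in \cite{dHS}.

\begin{lemma}\label{L-SB}
Conditions \eqref{SB} and \eqref{SB'} are equivalent. If they hold, then $\EE[\rho(V)]>0$, and for some $C$
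\begin{equation}\label{eq-SBrho}
\PP(\rho(V_w)>y)\le C^n\,\PP(\rho(V)>y)\qquad\text{for all }n\in\NN,\ w\in\Delta_n,\ y\ge0.
\end{equation}
If in addition $\min K<b<\max K$, then there is $C'$ with $\chi(2\eps)\le C'\chi(\eps)$ for all $\eps>0$.
\end{lemma}

\begin{proof}
Since $\chi\le e\widehat\chi$, \eqref{SB} implies \eqref{SB'}.

Suppose first that $K\subset[0,b]$ or $K\subset[b,1]$. Then \eqref{SB} holds by Remark \ref{R-easy}. The function $\rho$ is affine on the convex hull of $K$, so $\rho(V_w)\le\max_l\rho(V_l)$, which gives \eqref{eq-SBrho}. Also $\EE[\rho(V)]>0$, since $K$ is neither $\{0\}$ nor $\{1\}$.

Now let $\min K<b<\max K$. Choose $\delta>0$ with $\PP(V\ge b+\delta)\ge\delta$ and $\PP(V\le b-\delta)\ge\delta$. We claim that
\begin{equation}\label{eq-average}
\sup_{w\in\Delta_2}\PP(|V_w-b|\le\eps)\ge\frac{\delta^2}y\,\chi(y\eps),\qquad\eps>0,\ y\ge1.
\end{equation}
Consider the event that $|V_1-b|\le y\eps$, $|V_2-b|\ge\delta$ and $(V_1-b)(V_2-b)\le0$. It has probability at least $\delta\chi(y\eps)$. On it, the $1$-Lipschitz function $\tau\mapsto(1-\tau)V_1+\tau V_2-b$ has a zero in $[0,\tau_0]$, where $\tau_0=\min\{1,y\eps/\delta\}$. So its modulus is at most $\eps$ on a subset of $[0,\tau_0]$ of length at least $\min\{\eps,\tau_0\}\ge\delta\tau_0/y$. Averaging over $\tau\in[0,\tau_0]$ proves \eqref{eq-average}.

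Assume \eqref{SB'}. By \eqref{eq-average}, $\chi(y\eps)\le C_1y\,\widehat\chi(\eps)$ for all $y\ge1$ and $\eps>0$. Choose $y_0\ge1$ with $C_1\int_{y_0}^\infty ye^{-y}\diff y\le\frac12$. Then $\widehat\chi(\eps)\le\chi(y_0\eps)+\frac12\widehat\chi(\eps)$, so
$$\widehat\chi(\eps)\le2\chi(y_0\eps)\qquad\text{and}\qquad\chi(2y_0\eps)\le2C_1y_0\,\widehat\chi(\eps)\le4C_1y_0\,\chi(y_0\eps).$$
The second inequality is the doubling property of $\chi$. Iterating it in the first gives $\widehat\chi\le C_2\chi$, and \eqref{SB} follows.

By doubling and \eqref{eq-rho},
$$0<\chi(\eps)\le C_3\,\chi(b_*\eps/2)\le C_3\,\PP(\rho(V)>1-\eps).$$
On the other hand $\PP(\rho(V_w)>1-\eps)\le\PP(|V_w-b|\le\eps)$. Together with \eqref{SB} this gives \eqref{eq-SBrho} and $\EE[\rho(V)]>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(i) and Proposition \ref{P-two}]
We verify \eqref{eq-H} for $k=1$. Put $\Sigma=Z_1+\dots+Z_j$ and $w_l=Z_l/\Sigma$. Then $\sum_lZ_l\bV_l>u\bb$ means $\Sigma\,\rho(V_w)>u$. We condition on the $Z_l$ and apply \eqref{eq-SBrho}, then condition on $V$ and apply \eqref{eq-merge}. This yields
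$$M_j^L(u)\le C^j\,\PP\big(\Sigma\,\rho(V)>u,\ Z_1,\dots,Z_j>L\big)\le C^j\omega_L^{j-1}\,\PP(Z\rho(V)>u).$$

In the setting of Proposition \ref{P-two}, \eqref{eq-rho} and doubling give
$$\PP(\rho(A_{1j})>1-\eps)\ge c_0\,\chi(b_*\eps/2)\ge c_0'\,\chi(\eps)\ge c_0'\,\PP(\rho(V)>1-\eps),\qquad\eps>0,$$
with $c_0'>0$. So in both settings \eqref{eq-Irho} shows that $I(u)$ is at least a positive constant times
$$\EE\big[\rho(V)\,\oF_I(u/\rho(V))\big]\ge\EE[\rho(V)]\ \PP(Z\rho(V)>u)>0.$$
Here we used that two nondecreasing functions of $\rho(V)$ are positively correlated. As $I$ is bounded, $\Psi^{(1)}=1-e^{-I}$ is at least a positive constant times $I$. Thus Proposition \ref{P-transfer} applies, and $\Psi^{(1)}\sim I$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(ii)]
\emph{The distribution.} By Lemma \ref{L-SB}, condition \eqref{SB'} fails. We choose the data of \eqref{eq-F} recursively. Given $\eta_m$, there are $n$, $w\in\Delta_n$ and $\eps>0$, all depending on $m$, such that
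\begin{equation}\label{eq-choice}
\PP(|V_w-b|\le\eps)>(m/\eta_m)^n\,\widehat\chi(\eps).
\end{equation}
Put $\Lambda_m=\Lambda=1/\eps$. Since $\widehat\chi(\eps)\ge e^{-\Lambda}$, we have $e^{\Lambda_m}>m$, so $\eps\to0$ as $m\to\infty$. On the real line define
$$g(x)=\frac1{2n}\sum_{l=1}^ne^{-|x-\Lambda w_l|},\qquad H=\sum_{j\ge1}j^{-2}g^{*j},$$
and let $\psi_m(x)=e^{-x}H(x)$ for $x\ge0$.

The probability density $g$ satisfies $g\le\frac12$ and $g(x+y)\le e^{|y|}g(x)$, and its convolution powers inherit both bounds. So $H\le1$ and $\log H$ is $1$-Lipschitz. Moreover $H*H\le16H$, because $\sum_{i=1}^{j-1}i^{-2}(j-i)^{-2}\le16j^{-2}$. Hence $\psi_m$ is a profile. Let $F$ be given by \eqref{eq-F}, and fix speeds satisfying \eqref{eq-net}. The constants below do not depend on $m$.

\emph{Upper bound for $I(u_m)$.} By \eqref{eq-rho}, $1/\rho(a)\ge2-\rho(a)\ge1+|a-b|$. Therefore \eqref{eq-Irho} and \eqref{eq-Fupper} give
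\begin{equation}\label{eq-Iupper}
I(u_m)\le C\Big(\EE\big[e^{-\Lambda/\rho(V)}\big]+e^{-6\Lambda}\Big)\le2C\,e^{-\Lambda}\,\widehat\chi(\eps).
\end{equation}

\emph{Lower bound for $\Psi_\wedge(u_m)$.} With $s_0$ from \eqref{eq-lower}, put $B=2(2+s_0+r_1+r_2)/b_*$ and
$$x_l=T_m(\Lambda+Bn)w_l,\qquad p_l=\frac{c_F\eta_m}{2n}\,e^{-(\Lambda+2Bn)w_l},\qquad l=1,\dots,n.$$
We have $H\ge g$ and $e^{-y-|y-\Lambda w_l|}=e^{-\Lambda w_l-2(y-\Lambda w_l)_+}$. Hence
$$\oF(x)\ge\sum_{l:\ x_l\ge x}p_l\qquad\text{for all }x\ge0.$$
Thus $\sum_lp_l\le1$, and $X$ stochastically dominates the law $\sum_lp_l\delta_{x_l}+(1-\sum_lp_l)\delta_0$. By the quantile coupling we can give the claims i.i.d.\ labels in $\{0,\dots,n\}$, independent of their times and proportions, such that a label $l\ge1$ has probability $p_l$ and implies a size of at least $x_l$.

For large $m$ we have $\lambda np_l\le1$. The probability that each of the labels $1,\dots,n$ occurs during $[0,n]$ is then
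$$\prod_{l=1}^n\big(1-e^{-\lambda np_l}\big)\ge\Big(\frac{\lambda c_F\eta_m}4\Big)^ne^{-\Lambda-2Bn}.$$
Given this event, take the first claim with each label. The proportions of these claims are i.i.d.\ with law $\pi$, and we call them $V_1,\dots,V_n$. For large $m$ we also have $\eps\le b_*/2$. If $|V_w-b|\le\eps$, these claims bring component $i$ at least
$$T_m(\Lambda+Bn)(b_i-\eps)\ge b_iu_m+T_m\big(Bnb_*/2-1\big)>b_i(u_m+ns_0)+r_in.$$
So they form a $(u_m+ns_0,\br)$-ruinous set, with $\tau_1=\tau_2=n$. Put $c'=\lambda c_Fe^{-2B}/12$. By \eqref{eq-lower} and \eqref{eq-choice},
$$\Psi_\wedge(u_m)\ge(c'\eta_m)^n\,e^{-\Lambda}\,\PP(|V_w-b|\le\eps)\ge(c'm)^n\,e^{-\Lambda}\,\widehat\chi(\eps).$$
Comparison with \eqref{eq-Iupper} gives $\Psi_\wedge(u_m)/I(u_m)\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L-hyp}]
We use two known facts. The product of a subexponential variable and an independent bounded positive variable is subexponential \cite[Cor.~2.5]{CS}. A long-tailed tail that lies between two positive multiples of a subexponential tail is subexponential \cite[Thm.~3.11]{FKZ}.

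Let $Y\ge0$ be bounded and independent of $X$, with $\EE[Y]>0$. Then
$$\EE[(XY-u)_+]=\mu\,\EE[Y]\,\PP(Z\widehat Y>u),$$
where $\widehat Y$ has the size-biased law of $Y$ and is independent of $Z$. By the first fact this is a multiple of a subexponential tail, which settles $H_1$ and $H_2$.

The function $H_\vee$ lies between two positive multiples of $\EE[(XY-u)_+]$ with $Y=\max_iV^{(i)}/b_i$. It is long-tailed, because
$$H_\vee(u)-H_\vee(u+1)\le\sum_{i}r_i^{-1}\big(H_i(b_iu)-H_i(b_iu+b_i)\big)=o(H_\vee(u)).$$
The second fact finishes the proof.
\end{proof}

\subsection{Proofs for Section \ref{S4}}\label{S6d}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $K=\{\alpha_1,\dots,\alpha_n\}$ and $P(u)=\PP(\sum_{l\le n}Z_l\bal_l>u\bb)$. This is positive for all $u$.

In the definition of $M_j^L(u)$, condition on $V_1,\dots,V_j$ and group the $Z_l$ according to the value of $V_l$. There are $n'\le\min\{j,n\}$ nonempty groups. When the other groups are fixed, the vector inequality says that the sum over a given group exceeds a threshold in $[-\infty,\infty]$. Applying \eqref{eq-merge} to one group after another bounds the conditional probability by $\omega_L^{j-n'}P(u)$. As $\omega_L$ is bounded and $j-n'\ge(j-n)_+$,
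$$M_j^L(u)\le C^j\,\omega_L^{(j-n)_+}P(u).$$
By Proposition \ref{P-transfer} it remains to bound $\Psi^{(n)}$ below by a positive multiple of $P$.

Choose $B$ such that $B\alpha_l^{(i)}\ge r_i$ whenever $\alpha_l^{(i)}>0$. For $l=1,\dots,n$, the claims with $a=\alpha_l$ and $x>Bt$ form independent Poisson processes of finite positive total intensity. With a positive probability, not depending on $u$, each consists of exactly one claim $(t_l,x_l,\alpha_l)$. Given this, the variables $x_l-Bt_l$ are independent with law $F_I$. So with conditional probability $P(u)$ we have $\sum_l(x_l-Bt_l)\bal_l>u\bb$. In that case \eqref{eq-ruinous} holds with $\bs=\br$ and $\tau_i=\max\{t_l:\alpha_l^{(i)}>0\}$.
\end{proof}

We turn to Theorem \ref{T3}. Let $\cQ$ be the set of nondecreasing, subadditive, $2$-Lipschitz functions $q$ on $[0,\infty)$ with $q(0)=0$ and $q(x)\ge x$. For $q\in\cQ$ put
$$J_k(q,K)=\inf\Big\{\sum_{l=1}^kq(x_l):\ x_l\ge0,\ a_l\in K,\ \sum_{l=1}^kx_l\ba_l\ge\bb\Big\}.$$
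By compactness the infimum is attained if it is finite. The next lemma produces a distribution whose rescaled logarithmic tail comes close to every $q\in\cQ$ on a fixed interval. Running through a dense family on successive scales is the device behind Doeblin's universal laws, see \cite[Section XVII.9]{Feller}.

\begin{lemma}\label{L-universal}
There is $F\in\cS^*$ with $\oF=O(e^{-h})$ and the following property. Let $F_1=F_2=F$, and let the other parameters be arbitrary subject to \eqref{eq-net}. If
\begin{equation}\label{eq-gap}
J_{k+1}(q,K)<\min\{J_k(q,K),3\}\qquad\text{for some }q\in\cQ,
\end{equation}
then \eqref{eq-T3} holds for some $\delta>0$ and some sequence $v_m\to\infty$.
\end{lemma}

\begin{proof}
\emph{The distribution.} The set $\cQ$ is separable under locally uniform convergence. Hence there is a sequence $(q_m)$ in $\cQ$ such that every $q\in\cQ$ is the limit of a subsequence. In \eqref{eq-F} take
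$$\Lambda_m=1/\eta_m,\qquad\psi_m(x)=(1+x)^{-2}\exp\big(-\Lambda_mq_m(x/\Lambda_m)\big).$$
These functions are profiles. The convolution bound follows from subadditivity and from
$$\int_0^x(1+z)^{-2}(1+x-z)^{-2}\diff z\le8(1+x)^{-2}.$$
Since $q_m$ is nondecreasing and $q_m(y)\le2y$, \eqref{eq-Fupper} and \eqref{eq-F} give
\begin{align}
\oF_I(u_my)&\le C\,e^{-\Lambda_mq_m(y)},&&0\le y\le3,\label{eq-ldupper}\\
\oF(u_my)&\ge c_F\,\Lambda_m^{-1}(1+\Lambda_my)^{-2}\,e^{-\Lambda_mq_m(y)},&&y\ge0.\label{eq-ldlower}
\end{align}
Let $q$ satisfy \eqref{eq-gap} and put $J=\min\{J_k(q,K),3\}$. From now on $m$ runs through a subsequence along which $q_m\to q$.

\emph{Upper bound for $\Psi^{(k)}$.} On the event defining $M_k(u_m)$ we have $\sum_{l\le k}q(Z_l/u_m)\ge J$ a.s. By \eqref{eq-ldupper}, some $Z_l$ exceeds $3u_m$ with probability at most $kCe^{-3\Lambda_m}$. Otherwise round each $Z_l/u_m$ down to a multiple $y_l$ of a fixed $\zeta>0$. Then $\sum_lq(y_l)\ge J-2k\zeta$. There are finitely many such vectors $(y_l)$ in $[0,3]^k$, and each occurs with probability at most $\prod_l\oF_I(u_my_l)$. We apply \eqref{eq-ldupper} and Lemma \ref{L-basic}(c), and let $\zeta\downarrow0$. This gives
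\begin{equation}\label{eq-ld1}
\limsup_m\Lambda_m^{-1}\log\Psi^{(k)}(u_m)\le-J.
\end{equation}

\emph{Lower bound for $\Psi_\wedge$.} Put $n=k+1$, and let $(x_l,a_l)_{l\le n}$ attain $J_n(q,K)<J$. Choose $\delta>0$ so small that $J':=\sum_lq((1+3\delta)x_l)$ satisfies $(1+\delta)J'<J$. Choose neighbourhoods $O_l$ of $a_l$ such that
$$\sum_l(1+3\delta)x_l\,\ba_l'\ge(1+2\delta)\bb\qquad\text{whenever }a_l'\in O_l\text{ for all }l.$$
As $a_l\in K$, we have $\pi(O_l)>0$.

Suppose that for each $l$ a claim with size above $(1+3\delta)x_lu_m$ and proportion in $O_l$ arrives during $(l-1,l]$. For large $m$ these claims form a $((1+\delta)u_m+ns_0,\br)$-ruinous set. The event has probability at least a positive constant times $\prod_l\oF((1+3\delta)x_lu_m)$. By \eqref{eq-lower} and \eqref{eq-ldlower},
\begin{equation}\label{eq-ld2}
\liminf_m\Lambda_m^{-1}\log\Psi_\wedge((1+\delta)u_m)\ge-J'.
\end{equation}
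From \eqref{eq-ld1} and \eqref{eq-ld2} we get $\Psi^{(k)}(u_m)\le\Psi_\wedge((1+\delta)u_m)^{1+\delta}$ for large $m$. Both functions are nonincreasing, so \eqref{eq-T3} follows.
\end{proof}

It remains to find a subadditive cost for which one more job is strictly better.

\begin{lemma}\label{L-geometry}
Let $K$ be finite or countably infinite, let $b$ lie in a gap, and let $1\le k<|K|$. Then \eqref{eq-gap} holds.
\end{lemma}

\begin{proof}
For $k=1$ take $q(x)=x$. Then $J_2=1$, while $J_1=1/\max_K\rho>1$.

Let $n=k+1\ge3$. Choose distinct $\alpha_1,\dots,\alpha_n\in K$ that include $\min K$ and $\max K$, numbered so that $\alpha_1$ and $\alpha_2$ lie on the same side of $b$. Put $v=\pm(\alpha_l-b)_{l\le n}$, with the sign chosen so that $v_1,v_2>0$. The entries of $v$ are distinct, and both signs occur among them. Hence $v^\perp\cap(0,\infty)^n$ is a nonempty open cone in $v^\perp$.

This cone is not covered by countably many proper subspaces of $v^\perp$. So it contains a vector $w$, which we normalize by $\sum_lw_l=1$, such that
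\begin{equation}\label{eq-generic}
y\in\mathbb Z^n\cup(K-b)^n\ \text{ and }\ y\cdot w=0\qquad\Longrightarrow\qquad y\in\RR v.
\end{equation}
Note that $\sum_lw_l\bal_l=\bb$. For $\vartheta\in(0,1)$ define
$$q_\vartheta(x)=x+\min_{e\in\NN_0^n}\big(|x-e\cdot w|+\vartheta e_1\big).$$
As a function of $x$, the minimum is nonnegative, subadditive, $1$-Lipschitz and zero at $0$. So $q_\vartheta\in\cQ$. The choice $x_l=w_l$, $a_l=\alpha_l$ shows $J_n(q_\vartheta,K)\le1+\vartheta$. It therefore suffices to prove $J_k(q_\vartheta,K)>1+\vartheta$ for some $\vartheta$.

Suppose this fails for all $\vartheta\in(0,1)$. Then there are $x_j\ge0$, $a_j\in K$ and $e^j\in\NN_0^n$, $j=1,\dots,k$, depending on $\vartheta$, with
$$\sum_jx_j\ba_j\ge\bb\qquad\text{and}\qquad\sum_j\big(x_j+|x_j-e^j\cdot w|+\vartheta e^j_1\big)\le1+\vartheta.$$
Adding the two components of the first inequality gives $\sum_jx_j\ge1$. Hence
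$$\sum_jx_j\le1+\vartheta,\qquad\sum_j|x_j-e^j\cdot w|\le\vartheta,\qquad\sum_je_1^j\le1.$$
In particular the vectors $e^j$ stay in a finite set. Let $\vartheta\to0$ along a sequence on which they are constant and the $a_j$ converge in $K$. We keep the notation $a_j$ for the limits and put $e=\sum_je^j$. Then
$$e\cdot w=1,\qquad e_1\le1,\qquad\sum_j(e^j\cdot w)\,\ba_j=\bb.$$
The last relation is an equality because the components on each side add up to $1$.

By \eqref{eq-generic}, $e-(1,\dots,1)=tv$ for some real $t$, and $e_1\le1$ forces $t\le0$. If $t<0$, then $e_1=e_2=0$ and so $v_1=v_2$, which is false. Thus $e=(1,\dots,1)$, and for each $l\le n$ there is exactly one $j(l)\le k$ with $e^{j(l)}_l=1$.

The vector $y=(a_{j(l)}-b)_{l\le n}$ lies in $(K-b)^n$ and satisfies $y\cdot w=0$. It is nonzero since $b\notin K$. By \eqref{eq-generic} it is a nonzero multiple of $v$, so its $n$ entries are distinct. But they take at most $k=n-1$ values, a contradiction.
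\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Take $F$ from Lemma \ref{L-universal}. Part (i) follows from Lemma \ref{L-geometry}.

For (ii), choose a set $K_0\subset(0,1)$ of $k+1$ points with $b$ in a gap, and choose $q$ satisfying \eqref{eq-gap} for $K_0$. Let $K_\zeta$ be the closed $\zeta$-neighbourhood of $K_0$. Then $J_{k+1}(q,K_\zeta)\le J_{k+1}(q,K_0)$. By compactness, $J_k(q,K_\zeta)\to J_k(q,K_0)$ as $\zeta\downarrow0$. Hence \eqref{eq-gap} holds for $K_\zeta$ if $\zeta$ is small. Any law $\pi_1=\pi_2$ with a $C^\infty$ density and support $K_\zeta$ will do.
\end{proof}

\subsection{Proofs for Section \ref{S5}}\label{S6e}

\begin{proof}[Proof of Proposition \ref{P-beta}]
On $(0,1)$ the density of $\pi$ lies between two positive multiples of $a^{\beta-1}(1-a)^{\gamma-1}$. The functions $\chi(\eps)$ and $\PP(|A_{1j}-b|\le\eps)$ each lie between two positive multiples of $\min\{\eps,1\}$. So the last assertion follows from the first and Proposition \ref{P-two}.

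Let $\beta+\gamma\le1$ and $w=(b_1,b_2)$. Then $V_w-b=b_2V_2-b_1(1-V_1)$. This is a difference of independent variables whose densities on $(0,b_*/2)$ are at least constant multiples of $y^{\beta-1}$ and $y^{\gamma-1}$. Hence, for some $c'>0$ and all small $\eps$,
$$\PP(|V_w-b|\le\eps)\ge c'\eps\int_\eps^{b_*/4}y^{\beta+\gamma-2}\diff y.$$
The integral diverges as $\eps\downarrow0$, so \eqref{SB} fails.

Let $\beta+\gamma>1$. It suffices to show $\PP(|V_w-b|\le\eps)\le Cn^6\eps$ for $\eps\le b_*/2$. Put $\zeta=b_*/(2n)$. If $|V_w-b|\le\eps$, there are indices $i,j$ with $w_iV_i\ge\zeta$ and $w_j(1-V_j)\ge\zeta$. In particular $w_i,w_j\ge\zeta$, $V_i\ge\zeta$ and $V_j\le1-\zeta$.

If $i=j$, the density of $w_iV_i$ restricted to $\{\zeta\le V_i\le1-\zeta\}$ is at most $C\zeta^{-3}$. For $i\ne j$, choose conjugate exponents $p,p'\in(1,\infty)$ with $1-\gamma<1/p<\beta$. Then $(1-a)^{\gamma-1}\in L^p(0,1)$ and $a^{\beta-1}\in L^{p'}(0,1)$. So the density of $w_iV_i$ restricted to $\{V_i\ge\zeta\}$ has $L^p$-norm at most $C\zeta^{-2}$. Likewise, the density of $w_jV_j$ restricted to $\{V_j\le1-\zeta\}$ has $L^{p'}$-norm at most $C\zeta^{-2}$. By H\"older's inequality their convolution is at most $C^2\zeta^{-4}$. Conditioning on the remaining variables and summing over at most $n^2$ pairs $(i,j)$ gives the required bound.
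\end{proof}

\begin{proof}[Proof of Proposition \ref{P-bdd}]
Let $f$ be the density of $\pi$. Some weight $w_l$ is at least $1/n$, so $\PP(|V_w-b|\le\eps)\le2n\|f\|_\infty\eps$. This proves sufficiency. Conversely, \eqref{eq-average} with $y=1/\eps$ and \eqref{SB} give $\delta^2\eps\le C^2\chi(\eps)$ for $\eps\le1$.
\end{proof}

\end{document}
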